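\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\score}{score}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\visible}{\leftrightarrow}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{Uniform Recovery in the Geometric Hidden Community Model\\ with Many Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
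\maketitle

\begin{abstract}
In the Geometric Hidden Community Model (GHCM), the known exact recovery thresholds come from a genie-aided test on one vertex, apart from a connectivity condition in dimension one. We ask how many communities the model can have before this principle fails. We study geometric $\Z_k$ synchronization with distance-dependent noise, logarithmic degree and $k\to\infty$, and require every vertex to be labeled to within a fixed angle. In dimension $d\ge3$ the genie-aided threshold is correct however fast $k$ grows. For $d=2$ it is correct when $k\ll\log n$. When $k\gg\log n$ it is replaced by a new threshold, the infimal convolution of the Chernoff--Hellinger divergence with a quadratic, in which long observations count for more than short ones of the same quality. For $d=1$ the principle holds when $k\ll\sqrt{\log n}$, and recovery is impossible at every intensity when $k\gg\sqrt{\log n}$. All of these thresholds are sharp and are attained in polynomial time.
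\end{abstract}

\section{Introduction}
Community detection asks for hidden vertex labels, given noisy observations on pairs of vertices. In the Stochastic Block Model (SBM) \cite{HLL}, exact recovery obeys a simple principle \cite{AS,Abbe}. All $n$ labels can be found as soon as one label can be found, with error probability $o(1/n)$, by a genie who knows the others.

The principle has proved robust in spatial models. Sankararaman and Baccelli \cite{SB} introduced the Geometric SBM, whose vertices form a Poisson process and interact only when they are close. Abbe, Baccelli, and Sankararaman \cite{ABS} showed that the genie-aided condition is necessary there. Gaudio, Niu, and Wei \cite{GNW} showed that it is sufficient, subject to connectivity when $d=1$. Gaudio, Guan, Niu, and Wei \cite{GGNW} extended this to several communities and general observations by introducing the Geometric Hidden Community Model (GHCM). After two-community results in \cite{AKL,GJ25}, Gaudio and Jin \cite{GJ26} found the threshold of the GHCM with distance-dependent observations. Hoeneveld, Otto, and Sala \cite{HOS} have since weakened their distinctness assumptions. In all of these works the number $k$ of communities is fixed, and the threshold has two notable features. It has the same form in dimension two as in higher dimensions. It also depends only on how many observations of each quality a vertex has, and not on their lengths.

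One motivation given in \cite{GJ26} is the calibration of sensors from relative measurements. The offset of a sensor, such as a phase or a heading, is seldom one of a few values. This suggests a question: \emph{how many communities can the model have before the genie-aided threshold becomes wrong, and what replaces it?}

In this paper, we answer the question for synchronization. The $k$ communities are equally spaced angles, and each visible pair observes the difference of its labels, with noise that depends on distance. As $k\to\infty$, adjacent communities become indistinguishable. We therefore ask that \emph{every} vertex be labeled to within a fixed angle $\tau$, which we call uniform recovery. The results are as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
dimension & critical order of $k$ & smaller $k$ & larger $k$\\\hline
$d=1$ & $\sqrt{\log n}$ & genie threshold and connectivity & always impossible\\
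$d=2$ & $\log n$ & genie threshold & new threshold \eqref{eq:E}\\
$d\ge3$ & none & genie threshold & genie threshold
\end{tabular}
\end{center}
The new threshold comes from a coincidence of scales. A region of the size of a neighborhood carries $\Theta(\log^2n)$ observations. In the plane, a logarithmic hill of unit height spread over the whole network has Dirichlet energy $\Theta(1/\log n)$. Adding this hill to the labels therefore costs $\Theta(\log n)$ in log-likelihood, the same order as relabeling one vertex. The hardest alternative to rule out is a relabeled vertex on top of a hill. When $k\ll\log n$, the discreteness of the labels can be used to detect the hill, even though individual labels need not be identifiable.

The closest work outside the GHCM literature is that of Abbe, Massouli\'e, Montanari, Sly, and Srivastava \cite{AMMSS}. They showed that on the planar grid, weak recovery at low noise is possible for $\Z_2$ and impossible for $SO(2)$, and they computed the logarithmic variance of least squares. Their results concern bounded degree and typical pairs of vertices, and do not locate a sharp threshold. Entrywise bounds for angular synchronization on the complete graph appear in \cite{ZB}. That planar $\Z_k$ spin models with large $k$ can behave like continuous ones was proved by Fr\"ohlich and Spencer \cite{FS}. Our treatment of $k\ll\log n$ is inspired by the reconstruction of a Gaussian free field from its complex exponential, due to Garban and Sep\'ulveda \cite{GS} and Aru and Junnila \cite{AJ}, although we do not use their theorems.

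\subsection{Notation and Organization}
Throughout, $L:=\log n$. Let $\T:=\R/2\pi\Z$, and let $|a|\in[0,\pi]$ be the distance from $a\in\T$ to $0$. Let $Z_k$ be the subgroup of $\T$ of order $k$, with $Z_\infty:=\T$. We write $\nu_d$ for the volume of the unit ball, $\avg$ for an arithmetic mean, and $x_+$ for $\max(x,0)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Running times count exact operations on real numbers, including eigenvector computations.

Section \ref{sec:model} states the results. Sections \ref{sec:alg} and \ref{sec:sketch} give the algorithm and outline the proofs, and Section \ref{sec:disc} lists what remains open. After the preliminaries of Appendix \ref{app:prelim}, achievability is proved in Appendices \ref{app:ach} and \ref{app:small}, and impossibility in Appendix \ref{app:imp}.

\section{Model and Main Results}\label{sec:model}
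\begin{definition}
Fix $\lambda,r>0$ and $d\ge1$, and let $k=k_n\in\{2,3,\dots\}\cup\{\infty\}$. For $y\in[0,r]$, let $p(\cdot;y)$ be an even probability density on $\T$. \emph{Geometric $\Z_k$ synchronization} is the following model.
\begin{enumerate}
\item The vertex set $V$ is a Poisson process of intensity $\lambda$ on the $d$-dimensional cubic torus of volume $n$.
\item The labels $\sigma^*(v)$ are independent and uniform on $Z_k$.
\item Let $y_{uv}:=\|u-v\|/L^{1/d}$. Distinct vertices are \emph{visible}, written $u\visible v$, if $y_{uv}\le r$. A visible pair observes
\[X_{uv}=-X_{vu}=\sigma^*(u)-\sigma^*(v)+W_{uv}.\]
Given the locations and labels, the variables $W_{uv}=-W_{vu}\sim p(\cdot;y_{uv})$ are independent across pairs.
\end{enumerate}
An estimator sees the locations and the observations, and knows the parameters.
\end{definition}
This is the distance-dependent GHCM of \cite{GJ26} with $p_{ab}(x;y)=p(x-a+b;y)$, except that pairs are oriented and $k$ may grow. Rotations play the role of permissible relabelings.

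\begin{definition}[Uniform Recovery]
An estimator $\tilde\sigma:V\to\T$ is \emph{$\tau$-accurate} if for some $\omega\in\T$,
\[\max_{v\in V}|\tilde\sigma(v)-\sigma^*(v)-\omega|\le\tau.\]
It achieves \emph{$\tau$-uniform recovery} if it is $\tau$-accurate with probability tending to $1$.
\end{definition}
For $Z_k$-valued estimators and $\tau<\pi/k$, this is exact recovery. We keep $\tau$ fixed and let $k\to\infty$.

\begin{assumption}[Analytic log-likelihood]\label{as:analytic}
For some $\eta>0$, the function $\log p(w;y)$ extends continuously to $\{|\operatorname{Im}w|\le\eta\}\times[0,r]$, and the extension is holomorphic in $w$ inside the strip.
\end{assumption}
Examples include von Mises noise and wrapped Gaussian noise, with or without uniform outliers, when the parameters are continuous in $y$. Define the Hellinger affinity and the Fisher information by
\[\phi(s;y):=\int_\T\sqrt{p(w;y)p(w-s;y)}\,dw,\qquad I(y):=\int_\T\frac{(\partial_wp(w;y))^2}{p(w;y)}\,dw.\]
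The thresholds are built from
\[D(s):=\lambda\int_{x\in\R^d:\,\|x\|\le r}\big(1-\phi(s;\|x\|)\big)\,dx\qquad\text{and, for $d=2$,}\qquad K:=\frac{\pi^2\lambda^2}{4}\int_0^rI(y)\,y^3\,dy.\]
Here $D(s)$ is $\lambda\nu_dr^d$ times the Chernoff--Hellinger divergence of \cite{GJ26} between two communities at angle $s$; the optimal Chernoff parameter is $1/2$ by symmetry. Set
\begin{equation}\label{eq:E}
\calE(\tau,K):=\min_{s\in\T}\Big\{D(s)+K\,(2\tau-|s|)_+^2\Big\},\qquad \calE(\tau,\infty):=\min_{|s|\ge2\tau}D(s).
\end{equation}
The genie-aided threshold is $\calE(\tau,\infty)=1$.

\begin{theorem}[Impossibility]\label{thm:imp}
Fix $\tau\in(0,\pi/3)$, let $k\to\infty$, and suppose Assumption \ref{as:analytic} holds. For every estimator, the probability of being $\tau$-accurate tends to $0$ in each of the following cases:
\begin{enumerate}
\item $\calE(\tau,\infty)<1$;
\item $d=2$, $k/\log n\to\infty$, and $\calE(\tau,K)<1$;
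\item $d=1$, and either $\lambda r<1$ or $k/\sqrt{\log n}\to\infty$.
\end{enumerate}
\end{theorem}

For the converse, the observations must be correlated with the label differences.
\begin{assumption}[Positive correlation]\label{as:rho}
We have $\rho(y):=\int_\T\cos(w)\,p(w;y)\,dw>0$ for all $y\in[0,r)$.
\end{assumption}

\begin{theorem}[Achievability]\label{thm:ach}
Fix $\tau\in(0,\pi/3)$, let $k\to\infty$, and suppose Assumptions \ref{as:analytic} and \ref{as:rho} hold. A polynomial-time algorithm achieves $\tau$-uniform recovery in each of the following cases:
\begin{enumerate}
\item $d\ge3$ and $\calE(\tau,\infty)>1$;
\item $d=2$ and $\calE(\tau,K)>1$;
\item $d=2$, $k=o(\log n)$, and $\calE(\tau,\infty)>1$;
\item $d=1$, $k=o(\sqrt{\log n})$, $\lambda r>1$, and $\calE(\tau,\infty)>1$.
\end{enumerate}
\end{theorem}

The two planar thresholds are different. If $\calE(\tau,\infty)=D(2\tau)$ and $D'(2\tau)>0$, then taking $s$ slightly below $2\tau$ gives $\calE(\tau,K)<\calE(\tau,\infty)$. Under our assumptions this holds for all small $\tau$, because $D''(0)>0$ and $D(s)>0$ for $s\neq0$.

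It holds for all $\tau\in(0,\pi/3)$ when $p(w;y)\propto e^{b(y)\cos w}$ with $b>0$. Indeed, $\phi(s;y)$ is then proportional to $\int e^{b(y)\cos(s/2)\cos w}dw$, which has negative derivative on $(0,\pi)$. For a concrete example, take $b(y)=b_0+(b_1-b_0)y^2/r^2$ with $b_0\ne b_1$. Exchanging $b_0$ and $b_1$ leaves $D$ unchanged but changes $K$. The two models have the same threshold when $k\ll\log n$. When $k\gg\log n$, the model whose precise observations are the long ones has a strictly smaller critical intensity.

\section{Uniform Recovery Algorithm}\label{sec:alg}
From now on, lengths are measured in units of $L^{1/d}$. Thus $V$ has intensity $\lambda L$ on a torus of volume $n/L$, and $y_{uv}$ is the distance from $u$ to $v$.

\subsection{The Algorithm}
We keep the blocks and the two phases of \cite{GNW,GGNW,GJ26}. We do not propagate labels along a tree, since small angular errors would accumulate. Instead we label each block separately and then align the blocks, in the spirit of \cite{CLS}.

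The parameters are $r'<r$ close to $r$, small $\chi,\delta>0$, a tolerance $\tau'<\tau$, and a constant $K'>0$. They are chosen in Appendix \ref{app:ach}. Let $R:=\lceil e^{\sqrt{kL}}\rceil$ in Case 3 of Theorem \ref{thm:ach}, and $R:=1$ otherwise. Let $N$ be the largest multiple of $R$ with $N\chi\le(n/L)^{1/d}$.

\begin{definition}[Blocks and Links]
Partition the torus into congruent cubes $B_z$, $z\in(\Z/N\Z)^d$, called \emph{blocks}. Their side is $(1+o(1))\chi$. A block is \emph{occupied} if it has at least $\delta L$ vertices. A pair $e=(z,z+w)$ is a \emph{link} if $w\in\calW:=\{w\in\Z^d:0<\chi\|w\|\le r'\}$.
\end{definition}
We orient the links in a translation-invariant way, and count each link once in sums. The value on a link changes sign when a path crosses it backwards. In an occupied block we set aside the vertex $o_z$ nearest the center, and call the set of remaining vertices $V_z$. Phase I has three steps.

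\paragraph{Local Labels.} For each occupied block, form the Hermitian matrix on $V_z$ with diagonal entries $1$ and off-diagonal entries $e^{iX_{uv}}/\rho(y_{uv})$. Following Singer \cite{Singer}, let $\sigma_0(u)$ be the argument of the $u$th entry of a top eigenvector. Up to small errors, $\sigma_0=\sigma^*-\alpha_z$ on $V_z$ for an unknown \emph{offset} $\alpha_z$.

\paragraph{Compare.} Let $\psi(w;y):=-\partial_w\log p(w;y)/I(y)$. For a link $e=(z,z')$ between occupied blocks, and for $u\in V_z$ and $v\in V_{z'}$, put $X'_{uv}:=X_{uv}-\sigma_0(u)+\sigma_0(v)$. Estimate $\alpha_z-\alpha_{z'}$ by a circular mean followed by one Fisher scoring step:
\begin{equation}\label{eq:compare}
Y^0_e:=\arg\avg_{u,v}\frac{e^{iX'_{uv}}}{\rho(y_{uv})},\qquad Y_e:=Y^0_e+\avg_{u,v}\psi(X'_{uv}-Y^0_e;y_{uv})\in\T.
\end{equation}
Let $z^+$ be the first occupied block among $z,z+\mathbf e_1,z+2\mathbf e_1,\dots$, and set $\alpha_z:=\alpha_{z^+}$. If $e=(z,z')$ has an unoccupied end, let $Y_e$ be the sum of the estimates \eqref{eq:compare} along a shortest path of occupied blocks from $z^+$ to $z'^+$. Ties are broken by a translation-invariant rule.

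\paragraph{Synchronize.} In Cases 1 and 2, lift the $Y_e$ to real numbers as in Lemma \ref{lem:lift}. Then find a mean-zero $\hat\alpha$ minimizing
\begin{equation}\label{eq:ls}
\sum_{e=(z,z')}J(z'-z)\,(Y_e-\hat\alpha_z+\hat\alpha_{z'})^2,\qquad J(w):=(\lambda\chi^d)^2I(\chi\|w\|).
\end{equation}
In Cases 3 and 4, compute $\hat\alpha$ as in Appendix \ref{app:small}. Set $\hat\sigma:=\sigma_0+\hat\alpha_z$ on each $V_z$, and $\hat\sigma:=0$ elsewhere.

\paragraph{Refine.} Phase II treats each vertex separately. Let $\mathbb G:=Z_{\lceil L\rceil}$, and for $a\in\mathbb G$ define
\begin{equation}\label{eq:score}
\score_v(a):=\max_{b\in\mathbb G}\Big\{\sum_{u\visible v}\log p\big(X_{vu}+\hat\sigma(u)-b;y_{uv}\big)-4K'L|b-a|^2\Big\}.
\end{equation}
The penalty allows for an error shared by the whole neighborhood of $v$. List the points of $\mathbb G$ by decreasing score, stopping just before the first one that is more than $2\tau'$ from an earlier one. Output the midpoint $\tilde\sigma(v)$ of the shortest arc containing the list.

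\subsection{Proof Sketch}
Each $Y_e$ averages $\Theta(L^2)$ observations and has error of order $1/L$. Reversing the sign of the noise reverses this error, so it is exactly centered. This matters because the errors are summed over the whole torus. For $d\ge3$, the least-squares errors are then uniformly $o(1)$. For $d=2$, each has variance about $1/(8KL)$, so the largest is of constant order. The least-squares error at a block is nearly independent of the noise at its vertices, and a Chernoff bound on the two together gives $\calE(\tau,K)$.

To remove this error when $k=o(L)$, we use the identity $e^{ik\sigma^*(o_z)}=1$. A product of $k$ observations at $o_z$ gives a measurement of $e^{ik\alpha_z}$ with signal strength $e^{-O(k)}=n^{-o(1)}$. We average these measurements over squares of $R\times R$ blocks. This determines the differences between the mean offsets of adjacent squares with error $o(1/L)$, and least squares on the squares then has uniformly small error.

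\section{Proof Sketch of Impossibility}\label{sec:sketch}
No estimate is within $\tau$ of two labelings that differ by more than $2\tau$ at some vertex. We combine many such two-point comparisons through a second-moment bound (Lemma \ref{lem:box}). It suffices to apply this bound to polynomial precision in one box, since the torus contains many independent boxes. Shifting one vertex gives the genie-aided bound.

For $d=2$ and $k=\infty$, we shift a vertex by $s$ and add a hill of height $h$ around it. The affinity between the two labelings is about $n^{-D(s)-Kh^2}$. Hills with different centers overlap, and we control this by cutting them into annuli. This is the multiscale method used for maxima of log-correlated fields \cite{BDG,Kistler}.

A hill is not $Z_k$-valued, so the argument does not apply directly to finite $k$. We instead show that for $k\gg L$ the model is close in total variation to the one with $k=\infty$, once the labels are slightly blurred. The proof uses Poisson summation and a complex translation in the style of McBryan and Spencer \cite{MS}.

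For $d=1$, a step of height $2\pi/k$ in the labels costs $O(L^2/k^2)$ in log-likelihood. When this is $o(L)$, there are $n^{1-o(1)}$ places where a step cannot be ruled out, and their effects accumulate.

\section{Discussion}\label{sec:disc}
We have found the number of communities at which the genie-aided threshold fails for geometric synchronization, and the threshold that replaces it. We do not determine the threshold in the critical windows, $k=\Theta(\log n)$ for $d=2$ and $k=\Theta(\sqrt{\log n})$ for $d=1$. In the planar window we expect it to move between our two thresholds as $k/\log n$ grows.

The restriction $\tau<\pi/3$ ensures that points at pairwise distance at most $2\tau$ lie in an arc of length $2\tau$. For larger tolerances, comparisons among three or more labelings should enter. It would also be interesting to treat other large label sets, such as $SO(3)$ or a torus.

\begin{thebibliography}{99}\small
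\bibitem{Abbe} E. Abbe. Community detection and stochastic block models: recent developments. \emph{JMLR} 18, 2018.
\bibitem{ABS} E. Abbe, F. Baccelli, A. Sankararaman. Community detection on Euclidean random graphs. \emph{Inf. Inference} 10, 2021.
\bibitem{AMMSS} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. arXiv:1706.08561.
\bibitem{AS} E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{FOCS}, 2015.
\bibitem{AJ} J. Aru, J. Junnila. Reconstructing the base field from imaginary multiplicative chaos. \emph{Bull. Lond. Math. Soc.} 53, 2021.
\bibitem{AKL} K. Avrachenkov, B. R. V. Kumar, L. Leskel\"a. Community detection on block models with geometric kernels. arXiv:2403.02802.
\bibitem{BL} B. Bollob\'as, I. Leader. Edge-isoperimetric inequalities in the grid. \emph{Combinatorica} 11, 1991.
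\bibitem{BDG} E. Bolthausen, J.-D. Deuschel, G. Giacomin. Entropic repulsion and the maximum of the two-dimensional harmonic crystal. \emph{Ann. Probab.} 29, 2001.
\bibitem{CLS} M. Cucuringu, Y. Lipman, A. Singer. Sensor network localization by eigenvector synchronization over the Euclidean group. \emph{ACM Trans. Sensor Networks} 8, 2012.
\bibitem{FS} J. Fr\"ohlich, T. Spencer. The Kosterlitz--Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. \emph{Comm. Math. Phys.} 81, 1981.
\bibitem{GS} C. Garban, A. Sep\'ulveda. Statistical reconstruction of the Gaussian free field and KT transition. arXiv:2002.12284.
\bibitem{GGNW} J. Gaudio, C. Guan, X. Niu, E. Wei. Exact label recovery in Euclidean random graphs. arXiv:2407.11163.
\bibitem{GJ25} J. Gaudio, A. Jin. Exact recovery in the Geometric SBM. arXiv:2512.22773.
\bibitem{GJ26} J. Gaudio, A. Jin. Exact recovery in the Geometric Hidden Community Model. arXiv:2601.17591.
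\bibitem{GNW} J. Gaudio, X. Niu, E. Wei. Exact community recovery in the Geometric SBM. \emph{SODA}, 2024.
\bibitem{HOS} M. Hoeneveld, M. Otto, R. Sala. Discretization-free exact recovery in geometric community detection. arXiv:2609.01635.
\bibitem{HLL} P. Holland, K. Laskey, S. Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks} 5, 1983.
\bibitem{Kistler} N. Kistler. Derrida's random energy models. In \emph{Correlated Random Systems: Five Different Methods}, Lecture Notes in Math. 2143, 2015.
\bibitem{MS} O. McBryan, T. Spencer. On the decay of correlations in $SO(n)$-symmetric ferromagnets. \emph{Comm. Math. Phys.} 53, 1977.
\bibitem{SB} A. Sankararaman, F. Baccelli. Community detection on Euclidean random graphs. \emph{SODA}, 2018.
\bibitem{Singer} A. Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Appl. Comput. Harmon. Anal.} 30, 2011.
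\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZB} Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28, 2018.
\end{thebibliography}

\appendix
\section{Preliminaries}\label{app:prelim}
All statements are for $n$ large. By Assumption \ref{as:analytic}, each $w$-derivative of $\log p$ is continuous and bounded on $\T\times[0,r]$. Integration by parts and Cauchy--Schwarz give $I\ge\rho^2$. Fix $\Delta=\Delta(\lambda,r,d)$ such that, with probability $1-O(n^{-2})$, we have $|V|\le2\lambda n$ and every ball of radius $r$ has at most $\Delta L$ vertices.

A random variable is \emph{odd} if it changes sign when all the noise variables do. A bounded odd variable is centered. To preserve this symmetry in degenerate cases, $\arg0$ is drawn uniformly at random, and the angle $\pi$ is represented by $\pm\pi$ according to a fair coin. These auxiliary draws are reflected together with the noise.

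A family indexed by blocks or links is \emph{local} if each member is a function of the locations, noise variables and auxiliary draws within a bounded distance of its index. A local family splits into a bounded number of classes of independent variables. So the bound $\Var\sum\zeta_e\le C\sum\Var\zeta_e$ and the inequalities of Hoeffding and Bernstein apply to it, with worse constants. We write $|e-z|$ for the distance from a link to a block in $(\Z/N\Z)^d$.

\begin{lemma}\label{lem:small}
Let $d\ge2$. Let $(\zeta_e)$ be local and centered with $|\zeta_e|\le C_0L^{-1/2}$. Let $g_e$ be deterministic with $|g_e|\le C_0(1+|e-z|)^{1-d}$ for some $z$. For every $\gamma>0$ there is $c_0>0$, depending only on $\gamma$, $C_0$, the set $\calW$ and the range of dependence, such that
\[\sum_eg_e^2\,\E\zeta_e^2\le c_0/L\quad\Longrightarrow\quad\P\Big(\Big|\sum_eg_e\zeta_e\Big|>\gamma\Big)\le2n^{-3}.\]
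\end{lemma}
\begin{proof}
For a small constant $a>0$, the links with $|e-z|\le a\sqrt L$ contribute at most $C(1+a\sqrt L)L^{-1/2}\le\gamma/2$. Let $S$ be the sum of the other terms, each of which is at most $C_0^2/(aL)$ in absolute value. Put $t:=8L/\gamma$. For centered $X$ we have $\E e^X\le\exp(e^{\|X\|_\infty}\E X^2)$. H\"older's inequality over the independent classes therefore gives
\[\E e^{\pm tS}\le\exp\Big(Ct^2\sum_eg_e^2\,\E\zeta_e^2\Big)\le n\]
when $c_0$ is small. Hence $\P(|S|>\gamma/2)\le2ne^{-t\gamma/2}=2n^{-3}$.
\end{proof}

\begin{lemma}\label{lem:aff}
Take a set of visible pairs with shifts $t_{uv}\in\T$, all determined by the locations. Let $\Lambda:=\prod p(W_{uv}-t_{uv};y_{uv})/p(W_{uv};y_{uv})$. Then
\[\E[1\wedge\Lambda\mid V]\ge\exp\Big(-C\Big(\sum|t_{uv}|^2\Big)^{1/2}\Big)\prod\phi(t_{uv};y_{uv}).\]
Moreover, $-\log\phi(t;y)=I(y)|t|^2/8+O(|t|^3)$ uniformly in $y$.
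\end{lemma}
\begin{proof}
Write $1\wedge\Lambda=\sqrt\Lambda\,e^{-|\log\Lambda|/2}$ and tilt the law by $\sqrt\Lambda$, whose mean is $\prod\phi(t_{uv};y_{uv})$. Under the tilted law the $W_{uv}$ are independent, and the density of each is invariant under $w\mapsto t_{uv}-w$. So $\log\Lambda$ is a sum of independent symmetric terms bounded by $C|t_{uv}|$. Jensen's inequality and Cauchy--Schwarz give the bound. The last claim is Taylor's formula.
\end{proof}

\section{Proof of Uniform Recovery}\label{app:ach}
The function $\calE$ is continuous for finite $K$, and it increases to $\calE(\tau,\infty)$ as $K\to\infty$. So we can fix $\tau'<\tau$ and a finite $K'$ with
\begin{equation}\label{eq:slack}
\calE(\tau',K')>1,
\end{equation}
where $K'<K$ in Case 2. The guarantee for Phase I is the following.

\begin{prop}\label{prop:phase1}
Let $\gamma>0$. In each case of Theorem \ref{thm:ach}, the remaining parameters can be chosen so that there are real random variables $\Phi_z$, bounded by $K'^{-1/2}$, with these properties.
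\begin{enumerate}
\item[(a)] With high probability there is $\omega\in\T$ such that, for every block $z$ and every vertex $v\in B_z$,
\[\sum_{u\visible v}|\hat\sigma(u)-\sigma^*(u)-\omega-\Phi_z|\le\gamma L.\]
\item[(b)] Given $V$, the variable $\Phi_z$ is independent of the noise on the pairs that meet $B_z$, and $\E[e^{4K'L\Phi_z^2}\mid V]\le1+8L$.
\end{enumerate}
In Cases 1, 3 and 4, one can take $\Phi_z=0$.
\end{prop}
We prove Cases 1 and 2 here and Cases 3 and 4 in Appendix \ref{app:small}. Section \ref{sec:refine} deduces the theorem.

\subsection{Blocks}
Let $M$ be the number of $w\in\calW$ with $w_1\ne0$ if $d\ge2$, and with $w_1>0$ if $d=1$. Since $D\le\lambda\nu_dr^d$, every case of Theorem \ref{thm:ach} has $\lambda\nu_dr^d>1$, and Case 4 has $\lambda r>1$. Taking $r'$ close to $r$ and then $\chi$ small, we may therefore assume
\[\lambda\chi^dM>1,\qquad\chi\le r',\qquad r'+2\sqrt d\,\chi<r.\]
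Then adjacent blocks are linked, and all pairs within a block or across a link are visible. On these pairs, $\rho$ and $I$ are bounded below. The next lemma is a local form of the connectivity result of \cite{GNW}.

\begin{lemma}\label{lem:conn}
For every small enough $\delta$, the following holds with high probability. Every $z^+$ is within distance $M$ of $z$. For every link $(z,z')$, the blocks $z^+$ and $z'^+$ are joined by a path of at most $C$ links through occupied blocks.
\end{lemma}
\begin{proof}
A block is unoccupied with probability at most $n^{-\lambda\chi^d+\varepsilon(\delta)}$, where $\varepsilon(\delta)\to0$ as $\delta\to0$. So for small $\delta$ and any constant $T$, with high probability every cube of $T^d$ blocks has fewer than $M$ unoccupied blocks. This proves the first claim. For $d=1$ it also proves the second, since consecutive occupied blocks are then linked.

Let $d\ge2$, and consider the nearest-neighbor components of occupied blocks in the cube centered at $z$. A set $S$ containing at most half of a grid cube has at least $|S|^{1-1/d}\ge|S|^{1/2}$ boundary edges in that cube \cite{BL}. Our components have at most $2dM$ boundary edges in total. Hence those containing at most half of the cube have total size at most $(2dM)^2$. For large $T$, the remaining occupied blocks form one component.

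Let $S$ be the set reachable from $z^+$ by links through occupied blocks of the cube, and suppose it misses the large component. Then $|S|\le(2dM)^2$, so $S+\calW$ lies inside the cube if $T$ is large. Take $x,x'\in S$ with least and greatest first coordinate. The blocks $x+w$ with $w_1<0$ and $x'+w$ with $w_1>0$, for $w\in\calW$, are $M$ distinct unoccupied blocks. This is a contradiction. The same argument applies to $z'^+$, so both blocks are joined to the large component inside the cube.
\end{proof}

\subsection{Local Labels}
For an occupied block, let $E$ be the Hermitian matrix on $V_z$ with zero diagonal and $E_{uv}:=e^{iW_{uv}}/\rho(y_{uv})-1$. Call the block \emph{regular} if it has at most $\Delta L$ vertices and $\|E\|\le C_1\sqrt L$.

An $m\times m$ real matrix with independent, centered, bounded entries has norm at most $C(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Ver}. Apply this to the real and imaginary parts of the upper triangle of $E$. For large $C_1$, it follows that with high probability every occupied block is regular. Also, any given block is regular with probability at least $1-n^{-c}$.

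\begin{lemma}\label{lem:local}
On a regular block, $\sigma_0(u)=\sigma^*(u)-\alpha_z+\epsilon_u$ for some $\alpha_z\in\T$ and real numbers $\epsilon_u$. The $\epsilon_u$ are odd, and depend only on the locations, noise and auxiliary draws in $V_z$. They satisfy
\[\sum_u\epsilon_u=0,\qquad\sum_u\epsilon_u^2\le C,\qquad\E\Big[\avg_u\epsilon_u^6\,;\,z\text{ regular}\Big]\le CL^{-3}.\]
\end{lemma}
\begin{proof}
Let $m:=|V_z|$. Conjugating by $\operatorname{diag}(e^{i\sigma^*})$ turns the algorithm's matrix into $\1\1^\top+E$. Its top eigenvalue $\mu\ge m-\|E\|$ is simple. The top eigenvector is not orthogonal to $\1$, so we write it as $\1+x$ with $x\perp\1$. If $\Pi$ is the projection onto $\1^\perp$, then $\mu x=\Pi E\1+\Pi Ex$. Hence
\[\|x\|\le\frac{\|E\|\sqrt m}{\mu-\|E\|}\le C,\qquad|x_u|\le\frac{|(E\1)_u|+\|E\|+\|E\|\|x\|}{\mu}\le C\Big(\frac{|(E\1)_u|}{L}+\frac1{\sqrt L}\Big).\]
Let $\epsilon_u$ be $\arg(1+x_u)\in[-\pi,\pi]$ minus its average over $V_z$. Reversing the noise conjugates $x$, so $\epsilon_u$ is odd. The bounds follow from $|\arg(1+x_u)|\le\pi|x_u|$ and $\E[|(E\1)_u|^6\mid V]\le Cm^3$.
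\end{proof}

\subsection{Compare}
Let $\calF$ be generated by the locations, the noise inside the sets $V_z$, and the auxiliary draws in Lemma \ref{lem:local}. For a link $e=(z,z')$ between occupied blocks, let $\xi^\circ_e:=\avg\psi(W_{uv};y_{uv})$, where the average is over $V_z\times V_{z'}$.

\begin{lemma}\label{lem:compare}
There is a local family $(\xi_e)$ of odd real variables with $|\xi_e|\le CL^{-1/2}$ and $\E\xi_e^2\le CL^{-2}$ such that, with high probability,
\begin{equation}\label{eq:Y}
Y_e=\alpha_z-\alpha_{z'}+\xi_e\qquad\text{for every link }e=(z,z').
\end{equation}
When $z$ and $z'$ are regular, $\xi_e$ is determined by $\calF$, the noise on $V_z\times V_{z'}$, and auxiliary draws attached to $e$. In that case $\E[|\xi_e|^3\mid\calF]\le CL^{-3}$. Finally,
\begin{equation}\label{eq:lin}
\E[(\xi_e-\xi_e^\circ)^2\,;\,z,z'\text{ regular}]\le CL^{-3}.
\end{equation}
\end{lemma}
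\begin{proof}
Condition on $\calF$ and suppose that $z$ and $z'$ are regular. We suppress the argument $y_{uv}$. Put $t_{uv}:=\epsilon_v-\epsilon_u$, so that $X'_{uv}=\alpha_z-\alpha_{z'}+W_{uv}+t_{uv}$. By Lemma \ref{lem:local}, we have $\avg t_{uv}=0$, $\avg t_{uv}^2\le C/L$, and $|t_{uv}|\le C$.

The error of $Y_e^0$ is $\zeta:=\arg\avg e^{i(W_{uv}+t_{uv})}/\rho\in[-\pi,\pi]$. This average has $\Theta(L^2)$ independent bounded terms and mean $\avg e^{it_{uv}}=1+O(1/L)$. Hoeffding's inequality gives $\P(|\zeta|>x/L\mid\calF)\le Ce^{-cx^2}$. The error of $Y_e$ is
\begin{equation}\label{eq:taylor}
\xi:=\zeta+\avg\psi(W_{uv}+t_{uv}-\zeta)=\avg\psi(W_{uv}+t_{uv})+\zeta\big(1-\avg\psi'(W_{uv}+t_{uv})\big)+O(\zeta^2).
\end{equation}
The function $t\mapsto\E\psi(W_{uv}+t)$ is odd and has derivative $1$ at zero, so it equals $t+O(|t|^3)$. The first term on the right of \eqref{eq:taylor} thus has conditional mean $O(\avg|t_{uv}|^3)=O(1/L)$. Hoeffding's inequality now gives
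\begin{equation}\label{eq:tail}
\P(|\xi|>x/L\mid\calF)\le Ce^{-cx^2}.
\end{equation}
The first term minus $\xi^\circ_e$ has conditional variance $O(L^{-2}\avg t_{uv}^2)=O(L^{-3})$. The square of its conditional mean is $O(\avg t_{uv}^6)$, which has expectation $O(L^{-3})$. The factor multiplying $\zeta$ in \eqref{eq:taylor} has fourth moment $O(L^{-2})$, and $\E[\zeta^4\mid\calF]=O(L^{-4})$. This proves \eqref{eq:lin} with $\xi$ in place of $\xi_e$.

For an arbitrary link $e$, let $\xi_e$ be the sum of the errors $\xi$ along the path defining $Y_e$. This path is $e$ itself if both ends are occupied. Set $\xi_e:=0$ instead if the conclusions of Lemma \ref{lem:conn} fail at $e$, if the path has an irregular block, or if the sum exceeds $C_2L^{-1/2}$ in absolute value. For large $C_2$, the last truncation has probability $O(n^{-3})$ by \eqref{eq:tail}. The resulting family is local and odd, and all the claims follow.
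\end{proof}

\subsection{Synchronize}
\begin{lemma}\label{lem:lift}
Let $d\ge2$. One can compute real lifts of the $Y_e$ such that, with high probability, \eqref{eq:Y} holds in $\R$ for some real lifts of the $\alpha_z$.
\end{lemma}
\begin{proof}
Work on the event \eqref{eq:Y}. Lift arbitrarily on the comb spanning tree of the grid $\{0,\dots,N-1\}^d$, and choose lifts of the $\alpha_z$ so that \eqref{eq:Y} holds on this tree. Call a lift of $Y_e$ correct if it satisfies \eqref{eq:Y}. Correct lifts sum to $o(1)$ around any cycle of bounded length. So if all but one link of such a cycle are lifted correctly, the last is found by making the sum lie in $(-\pi,\pi)$. Closing unit squares one at a time gives all the edges of the grid.

Next, lift one edge that wraps around the torus in direction $j$ arbitrarily, and extend to the parallel wrapping edges by unit squares. These lifts are correct up to a common $2\pi m$ with $m\in\Z$. The average of the sums along the $N^{d-1}$ closed lines in direction $j$ equals $2\pi m$ plus a centered variable of variance $O(N^{2-d}L^{-2})$. Rounding therefore finds $m$ with high probability. Finally, each longer link closes a bounded cycle with nearest-neighbor links.
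\end{proof}

From now on, $Y_e$ and $\alpha_z$ denote these lifts when $d\ge2$. The minimizer of \eqref{eq:ls} is linear in $Y$, so
\begin{equation}\label{eq:field}
\hat\alpha_z-\alpha_z=\omega+\sum_eg^z_e\xi_e,\qquad\omega:=-\avg_z\alpha_z,
\end{equation}
with deterministic coefficients $g_e^z$. Write $J_e$ for the weight of $e$.

\begin{lemma}\label{lem:green}
For $d\ge2$ we have $|g^z_e|\le C(1+|e-z|)^{1-d}$ and $\sum_e(g_e^z-g_e^{z'})^2\le C\|z-z'\|^2$. Also,
\[\sum_e\frac{(g^z_e)^2}{J_e}=\begin{cases}O(1),&d\ge3,\\ (1+o(1))\dfrac{\log N}{2\pi\kappa},&d=2,\end{cases}\qquad\text{where }\kappa:=\frac14\sum_{w\in\calW}J(w)\|w\|^2.\]
The same holds for nearest-neighbor links with unit weights.
\end{lemma}
\begin{proof}
The weighted Laplacian has symbol $\Theta(q):=\sum_{w\in\calW}J(w)(1-\cos q\cdot w)$, which is of order $\|q\|^2$ on $[-\pi,\pi]^d$. Its Green function is $G(x):=N^{-d}\sum_{q\ne0}e^{iq\cdot x}/\Theta(q)$, where $q$ ranges over $(Z_N)^d$. The normal equations give $g^z_{(x,x')}=J(x'-x)(G(x-z)-G(x'-z))$. Summation by parts then gives
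\[\sum_e(g_e^z)^2/J_e=G(0),\qquad\sum_e(g_e^z-g_e^{z'})^2/J_e=2\big(G(0)-G(z-z')\big)\le C\|z-z'\|^2.\]
The estimates of $G(0)$ follow by comparison with an integral, using $\Theta(q)=\kappa\|q\|^2+O(\|q\|^4)$ when $d=2$.

For the pointwise bound, the derivatives of order $m$ of the multiplier $(1-e^{iq\cdot w})/\Theta(q)$ are $O(\|q\|^{-1-m})$. Cut the multiplier smoothly into pieces supported where $\|q\|\asymp2^{-j}$. Only pieces with $2^j=O(N)$ contribute, and each contains $O(N^d2^{-jd})$ frequencies. After $d+1$ summations by parts, the contribution of piece $j$ is at most $C2^{j(1-d)}(1+2^{-j}|e-z|)^{-d-1}$. Summing over $j$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:phase1} in Cases 1 and 2]
We begin with a reduction valid in all four cases. A neighborhood meets a bounded number of blocks, and this number does not depend on $\delta$. For small $\delta$, unoccupied blocks therefore contribute at most $\gamma L/4$ to the sum in (a). The vertices $o_z$ and the errors $\epsilon_u$ contribute $O(\sqrt L)$. So (a) follows if, with high probability,
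\begin{equation}\label{eq:goal}
|\hat\alpha_{z'}-\alpha_{z'}-\omega-\Phi_z|\le\frac{\gamma}{2\Delta}\quad\text{whenever $B_{z'}$ is occupied and within distance $r$ of $B_z$.}
\end{equation}
In Case 1, this holds with $\Phi_z=0$ by \eqref{eq:field}, Lemmas \ref{lem:small} and \ref{lem:green}, and a union bound.

In Case 2, the same lemmas show that $\sum_e(g_e^z-g_e^{z'})\xi_e\to0$ in probability, uniformly over the pairs in \eqref{eq:goal}. It remains to approximate $\sum_eg_e^z\xi_e$. Fix a small $\varepsilon>0$. Let $\xi'_e:=\xi^\circ_e$ if both ends of $e$ are occupied and have $|V_z|\ge(1-\varepsilon)\lambda\chi^2L$, and let $\xi'_e:=0$ otherwise. The second alternative has probability at most $n^{-c}$. By Hoeffding's inequality, with high probability $|\xi'_e|\le C_3L^{-1/2}$ for all $e$. The variables $(\xi_e-\xi'_e)\1\{|\xi'_e|\le C_3L^{-1/2}\}$ are local and odd, and have second moment $O(L^{-3})$ by \eqref{eq:lin}. By Lemma \ref{lem:small},
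\[\max_z\Big|\sum_eg_e^z\xi_e-\Phi^\circ_z\Big|\to0\text{ in probability},\qquad\text{where }\Phi_z^\circ:=\sum_{e\not\ni z}g^z_e\xi'_e.\]
Here the omitted links at $z$ contribute $O(L^{-1/2})$.

Given $V$, the variable $\Phi^\circ_z$ is a sum of independent centered terms of size $O(L^{-2})$. There is at most one term for each pair of vertices, and none for a pair meeting $B_z$. We have $\E[\psi(W_{uv};y_{uv})^2\mid V]=1/I(y_{uv})$. For small $\chi$, we also have $I(y_{uv})\ge(1-\varepsilon)I(\chi\|w\|)$ across any link with displacement $w$. Since $\log N\sim L/2$,
\[\Var(\Phi^\circ_z\mid V)\le\sum_e\frac{(g_e^z)^2}{(1-\varepsilon)^3J_eL^2}=\frac{1+o(1)}{(1-\varepsilon)^3\,4\pi\kappa L}.\]
Now $\kappa$ is a Riemann sum for $\frac{\lambda^2}4\int_{\|x\|\le r'}I(\|x\|)\|x\|^2dx$, which tends to $2K/\pi$ as $r'\to r$. As $K'<K$, we can choose $\varepsilon$, $r'$ and then $\chi$ so that the variance is at most $(1-\varepsilon)/(8K'L)$. Bernstein's inequality gives
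\[\P(|\Phi^\circ_z|>x\mid V)\le2e^{-4K'Lx^2}\qquad\text{for }0\le x\le x_0:=K'^{-1/2}.\]
Set $\Phi_z:=\Phi^\circ_z\1\{|\Phi^\circ_z|\le x_0\}$. With high probability $\Phi_z=\Phi^\circ_z$ for all $z$, which proves \eqref{eq:goal}. Finally, $\E[e^{4K'L\Phi_z^2}\mid V]\le1+\int_0^{x_0}16K'Lx\,dx=1+8L$.
\end{proof}

\subsection{Refine}\label{sec:refine}
\begin{proof}[Proof of Theorem \ref{thm:ach}]
Work on the event of Proposition \ref{prop:phase1}(a), with all degrees at most $\Delta L$. Fix $v\in B_z$. Put $a^*:=\sigma^*(v)+\omega$ and $\ell(s):=\sum_{u\visible v}\log p(W_{vu}-s;y_{uv})$. The sum in \eqref{eq:score} differs from $\ell(b-a^*-\Phi_z)$ by at most $C\gamma L$. In this proof, the constants multiplying $\gamma$ depend only on $p$.

The listed points have pairwise distances at most $2\tau'<2\pi/3$, so they lie in an arc of length $2\tau'$. To see this, place one of them at $0$ and represent the others in $[-2\tau',2\tau']$. The two extreme points differ by less than $4\pi/3$, so their distance on the circle can be at most $2\tau'$ only if their difference is.

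Suppose $|\tilde\sigma(v)-a^*|>\tau$. Then the grid point $a_0$ nearest to $a^*$ is not listed. So there are $a,a'\in\mathbb G$ with $|a-a'|>2\tau'$ whose scores are both at least
\[\score_v(a_0)\ge\ell(0)-4K'L\Phi_z^2-C\gamma L.\]
The last bound comes from taking $b$ nearest to $a^*+\Phi_z$. Let $b,b'$ attain the maxima in \eqref{eq:score} for $a,a'$. Let $s,s'$ be the grid points nearest to $b-a^*-\Phi_z$ and $b'-a^*-\Phi_z$. Then
\[2|b-a|^2+2|b'-a'|^2\ge(|b-a|+|b'-a'|)^2\ge(2\tau'-|s-s'|)_+^2-o(1).\]
Averaging the two scores gives
\begin{equation}\label{eq:bad}
\tfrac12\big(\ell(s)+\ell(s')\big)-\ell(0)+4K'L\Phi_z^2\ge L\big(K'(2\tau'-|s-s'|)_+^2-C\gamma\big).
\end{equation}

We now bound the unconditional expected number of triples $(v,s,s')$ satisfying \eqref{eq:bad}. By Proposition \ref{prop:phase1}(b), the exponential of the left side has conditional mean at most $(1+8L)\prod_{u\visible v}\phi(s-s';y_{uv})$ given $V$. The Mecke formula and the Poisson generating functional give
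\[\E\sum_{v\in V}\prod_{u\visible v}\phi(s-s';y_{uv})=\lambda n^{1-D(s-s')}.\]
By Markov's inequality, the expected number of triples is $O(L^3)\,n^{1+C\gamma-\calE(\tau',K')}$. By \eqref{eq:slack}, this tends to zero when $\gamma$ is small.
\end{proof}

\section{Uniform Recovery Below the Critical Order of $k$}\label{app:small}
It remains to construct $\hat\alpha$ satisfying \eqref{eq:goal} with $\Phi_z=0$ in Cases 3 and 4.

\subsection{The Case $d=1$, $k=o(\sqrt{\log n})$}
Since $e^{ik\sigma^*(u)}=1$, Lemma \ref{lem:local} shows that on every regular block
\[\avg_{u\in V_z}e^{-ik\sigma_0(u)}=e^{ik\alpha_z}\avg_ue^{-ik\epsilon_u}=e^{ik\alpha_z}\big(1+O(k^2/L)\big).\]
Let $\alpha'_z$ be $1/k$ times an argument of the left side. Then $\alpha_z=\alpha'_z+j_z+o(1/k)$ for some $j_z\in Z_k$, uniformly in $z$. Because $|\xi_e|\le CL^{-1/2}=o(1/k)$, rounding $Y_e-\alpha'_z+\alpha'_{z'}$ to $Z_k$ gives $j_z-j_{z'}$ exactly on the event \eqref{eq:Y}. The occupied blocks are connected by Lemma \ref{lem:conn}. We thus obtain $\hat j_z=j_z+\omega$ for a common $\omega$, and $\hat\alpha_z:=\alpha'_z+\hat j_z$ satisfies \eqref{eq:goal}. \qed

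\subsection{The Case $d=2$, $k=o(\log n)$}
Put $\beta:=k/L\to0$. The choice of $R$ gives $R=n^{o(1)}$, $e^k=R^{o(1)}$, and $L=R^{o(1)}$. Partition the blocks into \emph{cells}, which are translates of $Q_0:=\{0,\dots,R-1\}^2$. Write $\alpha_Q:=\avg_{x\in Q}\alpha_x$.

\paragraph{Flows.} A flow is a real function on nearest-neighbor links, and $\langle f,Y\rangle:=\sum_ef_eY_e$. We identify a lattice path with its unit flow. Let $f$ be the average, over $y\in Q_0$, of a monotone path from $0$ to $y$ that stays within distance $2$ of the straight segment. A link at distance $j\ge1$ from $0$ is used by $O(R^2/j)$ of these paths. Thus $|f_e|\le C/(1+|e|)$.

Let $Q=x_0+Q_0$ be a cell and let $x\in Q$. Translate $f$ by $x$, and add the average over $y\in Q_0$ of the translate by $y$ of a fixed shortest path from $x$ to $x_0$. The result $\tilde f^x$ is a unit flow from $x$ to the uniform distribution on $Q$. The added term is $O(1/R)$ on every link. So is the divergence-free flow $\avg_{x'\in Q}\tilde f^{x'}$. Hence $f^x:=\tilde f^x-\avg_{x'}\tilde f^{x'}$ is supported in $Q^+:=x_0+\{0,\dots,2R-1\}^2$ and satisfies
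\begin{equation}\label{eq:flow}
\avg_{x\in Q}f^x=0,\qquad|f^x_e-f_{e-x}|\le\frac CR,\qquad|f^x_e|\le\frac C{1+|e-x|}.
\end{equation}
In particular, $\sum_e(f_e^x)^2\le C\log R$ and $\sum_e|f_e^x|^3\le C$. By Lemma \ref{lem:lift}, with high probability
\begin{equation}\label{eq:Gamma}
\langle f^x,Y\rangle=\alpha_x-\alpha_Q+\Gamma_x\quad\text{for all }x,\qquad\text{where }\Gamma_x:=\langle f^x,\xi\rangle.
\end{equation}
Since $\log R=o(L)$, Lemma \ref{lem:small} shows that $\max_x|\Gamma_x|\to0$ in probability, where the maximum is over all blocks. It therefore suffices to estimate the cell means $\alpha_Q$.

\paragraph{Measuring the offsets.} For an occupied block $x$, draw a uniform $k$-element subset $U_x\subset V_x$ and compute
\[S_x:=\prod_{u\in U_x}\frac{e^{-i(X_{o_xu}+\sigma_0(u))}}{\rho(y_{o_xu})}.\]
Put $S_x:=0$ for unoccupied blocks. Because $k\sigma^*(o_x)=0$ in $\T$, on a regular block we have
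\[S_x=e^{ik\alpha_x}a_x,\qquad a_x:=\prod_{u\in U_x}\frac{e^{-i(W_{o_xu}+\epsilon_u)}}{\rho(y_{o_xu})}.\]
Put $a_x:=0$ on all other blocks. Then $|a_x|\le e^{Ck}$. On a regular block, given $\calF$, the sum $\sum_{u\in U_x}\epsilon_u$ has mean zero and variance at most $k\avg_u\epsilon_u^2\le C\beta$. Hence
\begin{equation}\label{eq:m}
m_x:=\E[a_x\mid\calF]=\E\big[e^{-i\sum_{u\in U_x}\epsilon_u}\mid\calF\big]=1+O(\beta)
\end{equation}
on regular blocks, and $|m_x|\le1$ always. For each cell, the algorithm computes
\[\Psi_Q:=\avg_{x\in Q}S_xe^{-ik\langle f^x,Y\rangle}.\]
By \eqref{eq:Gamma}, with high probability $\Psi_Q=e^{ik\alpha_Q}\Psi^\circ_Q$ for all $Q$, where $\Psi^\circ_Q:=\avg_{x\in Q}a_xe^{-ik\Gamma_x}$.

The individual phases $k\Gamma_x$ may be large. The next lemma shows that their effect on $\arg\Psi_Q^\circ$ nevertheless cancels to first order.

\begin{lemma}\label{lem:pin}
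For a given cell, $\beta^{-1}\arg\Psi^\circ_Q\to0$ in probability.
\end{lemma}
\begin{proof}
Let $\calH\in\calF$ be the event that all blocks of $Q^+$ are regular. Its probability is at least $1-4R^2n^{-c}\to1$. On $\calH$, given $\calF$, all the $a_x$ and $\xi_e$ in $Q^+$ are independent.

Let $b_e$ and $s_e^2$ be the conditional mean and variance of $\xi_e$ given $\calF$ if both ends of $e$ are regular, and zero otherwise. Both families are local, $b_e$ is odd, and $s_e^2\le CL^{-2}$. Since $\E[\xi^\circ_e\mid\calF]=0$, the bound \eqref{eq:lin} gives $\E b_e^2\le CL^{-3}$. On $\calH$, for $t=O(k)$, the third-moment bound in Lemma \ref{lem:compare} gives
\[\E[e^{-it\xi_e}\mid\calF]=\exp\big(-itb_e-t^2s_e^2/2+O(|t|^3L^{-3})\big).\]
Put $\Sigma_{xx'}:=\sum_ef^x_ef^{x'}_es_e^2$. Multiplying over links, we obtain on $\calH$
\begin{align}
A_x:=\E[e^{-ik\Gamma_x}\mid\calF]&=\exp\big(-ik\langle f^x,b\rangle-k^2\Sigma_{xx}/2+O(\beta^3)\big),\label{eq:one}\\
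\E[e^{-ik(\Gamma_x-\Gamma_{x'})}\mid\calF]&=A_x\overline{A_{x'}}\exp\big(k^2\Sigma_{xx'}+O(\beta^3)\big).\label{eq:two}
\end{align}

\emph{The conditional mean.} Let $\Sigma_0:=\sum_ef_e^2\,\E s_e^2$ and $A:=e^{-k^2\Sigma_0/2}$. Then $A\ge R^{-C\beta^2}=R^{-o(1)}$. The value $\E s_e^2$ depends only on the direction of $e$, so \eqref{eq:flow} gives $\E\Sigma_{xx}=\Sigma_0+O(L^{-2})$. Since $\sum_e(f^x_e)^4\le C$, Hoeffding's inequality shows that $T_x:=L^2|\Sigma_{xx}-\Sigma_0|$ satisfies $\E e^{T_x}\le C$. By \eqref{eq:one}, we have $|A_x/A-1|\le k|\langle f^x,b\rangle|+C\beta^2e^{T_x/2}$. Therefore
\begin{equation}\label{eq:amp}
\E\big[|A_x/A-1|^2;\calH\big]\le Ck^2L^{-3}\log R+C\beta^4=o(\beta^2).
\end{equation}
Put $w_x:=m_xA_x/A$. On $\calH$,
\[\E[\Psi^\circ_Q/A\mid\calF]=\avg_xw_x=\avg_xm_x+o_\P(\beta).\]
The real part of $\avg m_x$ is $1+O(\beta)$ by \eqref{eq:m}. Its imaginary part is an average of $R^2$ independent bounded odd variables, so it is $O_\P(1/R)=o_\P(\beta)$.

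\emph{The conditional variance.} Let $\ell_{xx'}:=\log(10R/(1+\|x-x'\|))\ge1$. By \eqref{eq:flow}, we have $k^2|\Sigma_{xx'}|\le C\beta^2\ell_{xx'}$. Also $\avg_{x'}e^{\ell_{xx'}}\le C$ for every $x$. For $x\ne x'$, equation \eqref{eq:two} shows that the conditional covariance of $a_xe^{-ik\Gamma_x}/A$ and $a_{x'}e^{-ik\Gamma_{x'}}/A$ is
\[w_x\overline{w_{x'}}\,\big(k^2\Sigma_{xx'}+O(\beta^3e^{\ell_{xx'}})\big).\]
Using this expression on the diagonal as well changes the variance of the average by at most $CR^{-2}A^{-2}(e^{Ck}+\log R)\le1/R$. By \eqref{eq:flow}, the rows and columns of $\Sigma$ sum to zero. So we may replace $w$ by $w-1$ in the term containing $\Sigma$. The inequality $2|ab|\le|a|^2+|b|^2$ now gives, on $\calH$,
\[\Var(\Psi^\circ_Q/A\mid\calF)\le C\beta^2\avg_x|w_x-1|^2+C\beta^3\avg_x|w_x|^2+1/R=o_\P(\beta^2).\]
The last step uses \eqref{eq:m} and \eqref{eq:amp}. Thus $\Psi^\circ_Q/A$ has real part $1+o_\P(1)$ and imaginary part $o_\P(\beta)$.
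\end{proof}

\paragraph{Synchronizing the cells.} Let $Q$ and $Q'=Q+R\mathbf e_j$ be adjacent cells. Let $Y_{QQ'}$ be the average, over $x\in Q$, of the sum of $Y$ along the straight path from $x$ to $x+R\mathbf e_j$. With high probability,
\[Y_{QQ'}=\alpha_Q-\alpha_{Q'}+\Xi_{QQ'}\]
for all adjacent cells. Here $\Xi=\Xi_{QQ'}$ is a combination of at most $2R^2$ of the $\xi_e$, with coefficients at most $1/R$. By Bernstein's inequality, $\E(L\Xi)^4\le C$ and $\P(|\Xi|>C_4L^{-1/2})\le n^{-3}$.

Fix a large constant $T$, and let $[\,\cdot\,]$ denote projection onto the interval $[-T/L,T/L]$. The algorithm computes
\[Y'_{QQ'}:=Y_{QQ'}-\Big[\tfrac1k\arg\big(e^{ikY_{QQ'}}\overline{\Psi_Q}\,\Psi_{Q'}\big)\Big],\]
with the argument taken in $[-\pi,\pi]$. With high probability, for all adjacent cells, $Y'_{QQ'}-\alpha_Q+\alpha_{Q'}$ equals
\[\zeta_{QQ'}:=\Xi\,\1\{|\Xi|\le C_4L^{-1/2}\}-\Big[\tfrac1k\arg\big(e^{ik\Xi}\,\overline{\Psi^\circ_Q}\,\Psi^\circ_{Q'}\big)\Big].\]
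These variables are odd and are local on the torus of cells. For large $n$ they are bounded by $2C_4L^{-1/2}$, whatever the value of $T$. Since $k\Xi\to0$ in probability, Lemma \ref{lem:pin} gives $\zeta_{QQ'}=\Xi-[\Xi]+o_\P(1/L)$. The fourth moment of $L\zeta_{QQ'}$ is bounded, so
\[\limsup_nL^2\,\E\zeta_{QQ'}^2\le\limsup_n\E\big[(L\Xi)^2;|L\Xi|>T\big]\le C/T^2.\]

Let $\hat\alpha_Q$ be the unweighted least-squares fit to $Y'$ on the torus of cells. By Lemma \ref{lem:green}, its coefficients have sum of squares $O(L)$. For large $T$, Lemma \ref{lem:small} therefore shows that with high probability $|\hat\alpha_Q-\alpha_Q-\omega|\le\gamma/(4\Delta)$ for all $Q$. By \eqref{eq:Gamma}, the estimates $\hat\alpha_x:=\hat\alpha_Q+\langle f^x,Y\rangle$ satisfy \eqref{eq:goal}. This completes the proof of Proposition \ref{prop:phase1}. \qed

\section{Proof of Impossibility}\label{app:imp}
Call an estimator \emph{$\tau$-close} if $\max_v|\tilde\sigma(v)-\sigma^*(v)|\le\tau$, with no rotation allowed. Let $\tau_1>\tau$. If $\tilde\sigma$ is $\tau$-accurate, then one of a fixed finite set of rotations of $\tilde\sigma$ is $\tau_1$-close. In Cases 1 and 2 of Theorem \ref{thm:imp}, it therefore suffices to find $\tau_1>\tau$ such that every estimator is $\tau_1$-close with probability $o(1)$.

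Fix a cube in the torus, which we call a box. A \emph{perturbation} consists of three objects, all determined by the locations in the box:
\begin{itemize}
\item a function $H:V\to Z_k$, supported on vertices of the box farther than $r$ from its boundary;
\item an event $U$ on which $\max_v|H(v)|>2\tau_1$;
\item a partition into classes of the visible pairs with $H(u)\ne H(v)$.
\end{itemize}
Its \emph{weight} is $w:=\1_U\prod_j(1\wedge\Lambda_j)$. Here $\Lambda_j$ is the likelihood ratio of Lemma \ref{lem:aff} for class $j$, with $t_{uv}=H(u)-H(v)$. The next lemma is a second-moment form of Le Cam's two-point bound.

\begin{lemma}\label{lem:box}
Let $S$ be the total weight of finitely many perturbations of a box, and suppose the torus contains $n_0$ disjoint translates of the box. Then every estimator is $\tau_1$-close with probability at most
\[\exp\Big(-n_0\,\frac{(\E S)^2}{4\,\E S^2}\Big).\]
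\end{lemma}
\begin{proof}
Reveal all labels except those lying in one of the boxes at distance more than $r$ from its boundary. The posterior is then a product over the boxes, and each factor depends only on the data in its box. These data are independent and identically distributed. So the best success probability is $(1-q)^{n_0}$, where $q$ is the least failure probability for one box.

Let $F$ be the failure event of an estimator for one box. For each perturbation, let $w^-$ be the weight with $-H$ in place of $H$, and let $S^-:=\sum w^-$. Reversing the noise shows that $S^-$ has the same law as $S$.

Hold the data fixed and map $\sigma^*$ to $\sigma^*+H$. This preserves the prior, and on $U$ it maps $F^c$ into $F$. Let $P_j(\sigma)$ be the likelihood of the observations in class $j$. The likelihood times $w$ at $\sigma^*$ equals the likelihood times $w^-$ at $\sigma^*+H$. Indeed, both are $\1_U\prod_j\min\{P_j(\sigma^*),P_j(\sigma^*+H)\}$ times the factors that $H$ does not affect. Hence $\E[w\1_{F^c}]\le\E[w^-\1_F]$. Summing over the perturbations,
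\[\E S\le\E[(S+S^-)\1_F]\le2\sqrt{\P(F)\,\E S^2}.\]
So $q\ge(\E S)^2/(4\E S^2)$.
\end{proof}

\subsection{Case 1: One Vertex}
By continuity, choose $s$ and $\tau_1$ with $|s|>2\tau_1>2\tau$ and $D(s)<1$. Choose $s_n\in Z_k$ with $s_n\to s$. For a point $z$, let $U_z$ be the event that the ball of volume $1/(\lambda L)$ around $z$ contains exactly one vertex $v$. On $U_z$, shift the label of $v$ by $s_n$, and use a single class. Call the weight $w_{z,0}$.

We have $\P(U_z)=e^{-1}$ and $\sqrt{\deg v}\le\sqrt L+\deg v/\sqrt L$. Lemma \ref{lem:aff} and the Poisson generating functional give
\begin{equation}\label{eq:w0}
\E w_{z,0}\ge e^{-1-C\sqrt L}\exp\Big(-\lambda L\int_{\|x\|\le r}\big(1-e^{-C/\sqrt L}\phi(s_n;\|x\|)\big)dx\Big)=n^{-D(s)-o(1)}.
\end{equation}
Apply Lemma \ref{lem:box} to the box of side $4r$ centered at $z$, with $S=w_{z,0}\le1$. Then $n_0=n^{1-o(1)}$ and $(\E S)^2/\E S^2\ge\E S$. Since $D(s)<1$, the bound tends to zero. \qed

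\subsection{Case 2: One Vertex on a Hill}
Since $\calE(\tau,K)<1$, we can choose $s,h\ge0$ and $\tau_1$ with $2\tau<2\tau_1<s+h\le\pi$ and $D(s)+Kh^2<1$.

\begin{lemma}\label{lem:hill}
If $d=2$ and $k=\infty$, then every estimator is $\tau_1$-close with probability $o(1)$.
\end{lemma}
\begin{proof}
For an integer $m$, put $b:=1/(m+5)$, $a:=Kh^2/(m^2b)$, and $\varrho:=n^{b/2}$. As $m\to\infty$, we have $ma\to Kh^2$ and $mb\to1$. Fix $m$ with
\begin{equation}\label{eq:ab}
D(s)+ma<mb.
\end{equation}
In particular, $a<b$. Take a box of side $5\varrho^{m+1}$, so that $n_0=n^{4b-o(1)}$. Let $z$ range over the integer points of its central square of side $\varrho^{m+1}$.

For $1\le j\le m$, let $\varphi_j(x)$ equal $1$ for $\|x\|\le2\varrho^j$, equal $0$ for $\|x\|\ge\varrho^{j+1}/2$, and be linear in $\log\|x\|$ in between. Then $\int\|\nabla\varphi_j\|^2=2\pi/\log(\varrho/4)$. On the event $U_z$ of Case 1, with $v$ the vertex near $z$, define
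\[H_z(u):=s\,\1\{u=v\}+\frac hm\sum_{j=1}^m\varphi_j(u-z).\]
Thus $H_z(v)=s+h$. Class $0$ consists of the pairs containing $v$, and class $j$ of the pairs on which $\varphi_j(\cdot-z)$ is not constant. These classes are disjoint, and the weight factors as $w_z=\prod_{j=0}^mw_{z,j}$ with $w_{z,j}\in[0,1]$. The factor $w_{z,0}$, which includes $\1_{U_z}$, depends only on the locations and noise in the disc $\|x-z\|\le\varrho$. For $j\ge1$, the factor $w_{z,j}$ depends only on those in the annulus $\varrho^j<\|x-z\|\le\varrho^{j+1}$. Hence the factors are independent.

\emph{First moment.} In a class $j\ge1$, the shifts $t_{uv}$ are uniformly $o(1)$. The Mecke formula, followed by Jensen's inequality along the segment from $u$ to $v$, gives
\[\E\sum_{\{u,v\}}I(y_{uv})t_{uv}^2\le\frac{(\lambda L)^2h^2}{2m^2}\int_{\|y\|\le r}I(\|y\|)\int(y\cdot\nabla\varphi_j(x))^2\,dx\,dy=\frac{4Kh^2L^2}{m^2\log(\varrho/4)}=(8a+o(1))L.\]
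In the same way, $\E\sum t_{uv}^2=O(L)$. Lemma \ref{lem:aff} and Jensen's inequality over the locations give $\E w_{z,j}\ge n^{-a-o(1)}$. The bound \eqref{eq:w0} applies to $w_{z,0}$, as its proof holds for any $s$.

\emph{Second moment.} Let $S:=\sum_zw_z$. Then $\E S^2/(\E S)^2$ is the average of $\E[w_zw_{z'}]/(\E w_z)^2$ over all pairs $(z,z')$.

The pairs with $\|z-z'\|\le2\varrho$ form a fraction $O(n^{-mb})$. For them the ratio is at most $1/\E w_z\le n^{D(s)+ma+o(1)}$. By \eqref{eq:ab}, they contribute $o(1)$.

Every other pair has $2\varrho^{j+1}<\|z-z'\|\le2\varrho^{j+2}$ for some $0\le j<m$. Such pairs form a fraction $O(n^{-(m-1-j)b})$. Bound by $1$ the factors of $w_z$ with index $j+1$ or $j+2$, and the factors of $w_{z'}$ with index above $j$. The remaining factors depend on disjoint regions. These lie in the discs of radius $\varrho^{j+1}$ around $z$ and $z'$, or outside the disc of radius $\varrho^{j+3}$ around $z$. At most $m-j+2$ factors were dropped, so the ratio is at most $n^{(m-j+2)a+o(1)}$. Since $a<b$, these pairs contribute at most $n^{3b+o(1)}$.

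Thus $n_0(\E S)^2/\E S^2\ge n^{b-o(1)}$, and Lemma \ref{lem:box} completes the proof.
\end{proof}

We now pass to finite $k$ with $k/L\to\infty$. Put $\mu:=\sqrt{kL}$. Form $\sigma'$ by adding to each label an independent angle with density proportional to $e^{\mu\cos w}$. Since $\mu/L\to\infty$, we have $\max_v|\sigma'(v)-\sigma^*(v)|\to0$ in probability.

\begin{lemma}\label{lem:transfer}
The law of $(V,X,\sigma')$ with labels uniform on $Z_k$ is within total variation distance $o(1)$ of its law with labels uniform on $\T$ and the same $\mu$.
\end{lemma}
\begin{proof}
Fix locations with $|V|\le2\lambda n$ and all degrees at most $\Delta L$. Given labels $\sigma$, the density of $(X,\sigma')$ is a constant times
\[F(\sigma):=\prod_{\{u,v\}:\,u\visible v}p\big(X_{uv}-\sigma(u)+\sigma(v);y_{uv}\big)\prod_ve^{\mu\cos(\sigma'(v)-\sigma(v))}.\]
The average of $F$ over $\T^V$ is the Fourier coefficient $\hat F(0)$. Its average over $(Z_k)^V$ is $\sum_{m\in\Z^V}\hat F(km)$.

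In the integral defining $\hat F(km)$, replace $\sigma(v)$ by $\sigma(v)-i(\eta/4)\operatorname{sgn}m_v$. By Assumption \ref{as:analytic} and periodicity, this does not change the integral. The modulus of the character becomes $e^{-k\eta\|m\|_1/4}$. At most $\Delta L\|m\|_1$ factors $p$ are affected, and the modulus of each grows by a bounded factor. At most $\|m\|_1$ of the other factors are affected, and each grows by at most $e^{C\mu}$. Since $L+\mu=o(k)$,
\[|\hat F(km)|\le\hat F(0)\exp\big(-\|m\|_1(k\eta/4-CL-C\mu)\big)\le\hat F(0)\,n^{-2\|m\|_1}.\]
The ratio of the two densities therefore differs from $1$ by at most $(1+3n^{-2})^{2\lambda n}-1=o(1)$.
\end{proof}

Take $\tau<\tau_2<\tau_3<\tau_1$. If an estimator is $\tau_2$-close in the $Z_k$ model, then outside an event of probability $o(1)$ it is uniformly within $\tau_3$ of $\sigma'$. By Lemma \ref{lem:transfer}, the latter event has the same probability, up to $o(1)$, when $k=\infty$. There it implies $\tau_1$-closeness outside an event of probability $o(1)$. By Lemma \ref{lem:hill}, every estimator is thus $\tau_2$-close with probability $o(1)$. This proves Case 2. \qed

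\subsection{Case 3: Dimension One}
Write $\theta_v:=\tilde\sigma(v)-\sigma^*(v)$. For each fixed $m\ge2$, we will choose vertices $v_1,\dots,v_m$ from the locations so that $\E e^{i(\theta_{v_a}-\theta_{v_b})}\to0$ for $a\ne b$. The choice will be possible with high probability, and expectations are restricted to that event. This suffices, because $\tau$-accuracy implies $|\avg_ae^{i\theta_{v_a}}|\ge\cos\tau\ge1/2$. By the second moment, this has probability at most $4/m+o(1)$, and $m$ is arbitrary.

Suppose first that $\lambda r<1$. Cut the circle into $2m$ equal arcs, and fix $r<r_1<1/\lambda$. Each arc contains $n^{1-o(1)}$ disjoint intervals of length $r_1$, which are independently empty with probability $n^{-\lambda r_1}$. So with high probability each arc contains both a vertex and an empty interval. Choose a vertex in every second arc. These vertices lie in different components of the visibility graph. Rotating the labels of one component by an element of $Z_k$ preserves the posterior, so the required expectations vanish.

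Suppose now that $k/\sqrt L\to\infty$. Let shell $j$ consist of the points whose distance from the origin lies in $[jr,(j+1)r)$. Visible pairs lie in equal or consecutive shells. Take independent uniform $\omega_j\in Z_k$, and reveal $\sigma^*-\omega_j$ on shell $j$. The revealed labels are independent of $(\omega_j)$. The observations between shells $j-1$ and $j$ involve only the increment $\omega_j-\omega_{j-1}$. So the increments are independent under the posterior.

Let $q_j$ be the posterior density of the $j$th increment with respect to the uniform measure on $Z_k$. Write $\int e^{ia}q_j(a)\,da=c_je^{i\vartheta_j}$ with $c_j\in[0,1]$. The number $c_j$ depends only on the locations and noise in shells $j-1$ and $j$. Choose $t\in Z_k$ with $1/L\le t=o(L^{-1/2})$. Since $\cos a+\cos(a+t)\le2\cos(t/2)$,
\[1-c_j=\int\big(1-\cos(a-\vartheta_j)\big)q_j(a)\,da\ge\big(1-\cos(t/2)\big)\int q_j(a)\wedge q_j(a+t)\,da.\]
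The last integral has expectation $\E[1\wedge\Lambda]$, where $\Lambda$ is the likelihood ratio for shifting all pairs between the two shells by $t$. The expected number of such pairs is $O(L^2)$. Lemma \ref{lem:aff} and Jensen's inequality give $\E[1\wedge\Lambda]\ge e^{-C(tL+t^2L^2)}=n^{-o(1)}$. Hence $\E c_j\le1-n^{-o(1)}$.

Choose $v_1,\dots,v_m$ in fixed shells whose indices differ pairwise by $n^{1-o(1)}$. Then $|\E e^{i(\theta_{v_a}-\theta_{v_b})}|\le\E\prod_jc_j$, where the product is over the increments between the two shells. The $c_j$ with even index are independent, so this is at most $(1-n^{-o(1)})^{n^{1-o(1)}}\to0$. This completes the proof of Theorem \ref{thm:imp}. \qed

\end{document}
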